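# Comparing Differentially Private Set Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Patel, Persiano, Seo and Yeo gave compact differentially private (DP) encodings of sets that answer membership queries with the optimal error probability $1/(e^\epsilon+1)$. We ask whether two such encodings can also be used to estimate the size of the intersection of their sets. We show that the two goals conflict for every encoding, of any length. For sets of size at most $k$ in a universe of size $n$, constant $\epsilon$, and membership error $\eta$ above the optimum, the best root mean squared error for the intersection size is
$$\Theta\big(\min\{k,\ \sqrt n,\ \sqrt{k/\eta}\}\big).$$
Earlier lower bounds for sets of size $k$ stop at $\sqrt k$. We also determine the dependence on $\epsilon$, up to absolute constants, for all $\epsilon\le\ln k$. Our proof shows that optimal encodings over a large universe are unlinkable: two encodings of one random set are statistically close to encodings of two independent sets. Finally, we show that the term $\sqrt{k/\eta}$ becomes $\sqrt k+1/\eta$ if the owners of the sets interact, and $1/\eta$ if they share a trusted curator.

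## 1 Introduction

Suppose that two users hold small sets $A$ and $B$ from a large universe $U$, and that each publishes a DP encoding of their set. An observer may want to know whether a given element lies in $A$. The observer may also want to know how large $A\cap B$ is, which is the basic step in recommendation, clustering and record linkage.

Randomized response [18] flips each bit of the indicator vector of a set with probability $1/(e^\epsilon+1)$. Its membership error is optimal, but it takes $|U|$ bits, and its intersection estimates have error of order $\sqrt{|U|}$. Patel et al. [16] removed the first drawback. By embedding the set in a random linear system, they obtain the same membership error in space independent of $|U|$.

The private set representation that preceded theirs was BLIP [2], a Bloom filter with flipped bits, and BLIP was designed for computing similarities. It is therefore natural to ask whether the second drawback can be removed too. Can an encoding with optimal membership error be compared with another one?

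We show that it cannot, and we determine how much membership accuracy must be given up for a given accuracy of comparison.

### 1.1 Our results

Let $n=|U|$, let all sets have size at most $k\le n$, and put
$$\alpha=\frac1{e^\epsilon+1},\qquad \tau=1-2\alpha,\qquad v=\frac{\alpha(1-\alpha)}{\tau^2}=\frac{e^\epsilon}{(e^\epsilon-1)^2}.$$
Here $v$ is the variance of one debiased randomized response. It is about $1/\epsilon^2$ for small $\epsilon$ and about $e^{-\epsilon}$ for large $\epsilon$.

A representation has *slack* $\gamma\in[0,1]$ if its membership error is at most $\alpha(1+\gamma\tau)$. Slack $0$ is the error of randomized response, and slack $1$ is the error of applying it twice. For constant $\epsilon$, the slack is proportional to the excess error $\eta$. The *comparison error* is the worst-case mean squared error of estimating $|A\cap B|$ from the two encodings. We show that its optimal value has order
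$$V=\min\Big\{k^2,\ \ kv+nv^2,\ \ \frac{kv}{\gamma}\Big\},$$
where $1/0=\infty$.

**Theorem 1.1 (Comparable private sets).** *For all $\epsilon>0$ and $\gamma\in[0,1]$, there is an $\epsilon$-DP representation with slack $\gamma$ and comparison error $O(V)$.*

For constant $\epsilon$, the error $O(k/\gamma)$ can be obtained from any representation with slack $0$, including that of [16], by appending $O(\gamma k)$ bits in expectation (Theorem 3.1).

**Lower bounds.** Our main result is the matching lower bound. It places no restriction on space or time, and the users may share their hash functions.

**Theorem 1.2 (Membership-comparison trade-off).** *Let $0<\epsilon\le\ln k$, $\gamma\in[0,1]$ and $\delta\le e^{-\epsilon}/(100k)$. Every $(\epsilon,\delta)$-DP representation with slack $\gamma$ has comparison error $\Omega(V)$.*

The constants in both theorems are absolute. Take constant $\epsilon$ and $n\ge k^2$. Without a membership requirement, comparison error $O(k)$ is possible. With slack $O(1/k)$, no estimator beats always answering $0$ by more than a constant factor. With still less slack, the observer cannot even recognize equal sets.

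**Theorem 1.3 (Unlinkability).** *Let $A$ and $B$ be independent sets that contain each element independently with probability $k/(4n)$. Replace a set by $\emptyset$ if its size exceeds $k$. For every $(\epsilon,\delta)$-DP representation with slack $\gamma$, the total variation distance between encodings of $(A,A)$ and encodings of $(A,B)$, shared hash functions included, is at most*
$$\frac{k}{v\sqrt n}+3\sqrt{\frac{k\gamma}{v}}+8\sqrt{k\zeta},\qquad\text{where }\ \zeta=e^\epsilon\delta+e^{2\epsilon-k/2}.$$

The experiments of [16] use $n=2^{128}$, $\delta\le2^{-40}$ and slack $0$. At $\epsilon=\ln3$, the bound is below $0.001$ for $k=2^{12}$ and below $0.014$ for $k=2^{20}$. It applies to any construction with the same guarantees.

**Stronger models.** The conflict remains, at a lower price, if the users interact or hand both sets to a curator.

**Theorem 1.4 (Interaction and curators).** *Fix $\epsilon>0$. Among $\epsilon$-DP releases that answer membership in both sets with slack $\gamma$, the optimal comparison error is*

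- *$\Theta(\min\{k^2,\ n,\ k+1/\gamma^2\})$ for transcripts of two-party protocols, and*
- *$\Theta(\min\{k^2,\ n,\ 1/\gamma^2\})$ for a trusted curator.*

*The constants depend only on $\epsilon$.*

For example, take $n\ge k^2$ and $\gamma=k^{-1/3}$. The optimal root mean squared errors have order $k^{2/3}$ for separate encodings, $k^{1/2}$ with interaction, and $k^{1/3}$ with a curator.

### 1.2 Related work

**Private similarity estimation.** Upper bounds come from flipped Bloom filters [2], noisy random projections [11, 17], noisy linear sketches over $\mathbb F_2$ [15] and private count sketch [14]. Our constructions use standard parts: count sketch [4], geometric noise [6], BLIP with one hash function, and the linear counting estimator [19].

McGregor et al. [12] proved that a two-party DP protocol for the inner product of $k$-bit vectors has additive error $\tilde\Omega(\sqrt k)$ for constant $\epsilon$. Haitner et al. [8] removed the logarithmic loss. For sets of size $k$, noisy sketches attain this error in any universe, so a stronger bound has to use the membership guarantee. We know of no earlier trade-off between the two kinds of accuracy.

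**Structure of optimal mechanisms.** Kairouz, Oh and Viswanath [10] showed that many utilities are maximized by mechanisms whose likelihood ratios take only extreme values. Bang and Lee [3] study exact compression of randomized response on sparse inputs. Their rigidity lemma says that a likelihood ratio which meets the privacy bound on a decoded report also meets it on every transcript that decodes to that report. They use it to bound communication. Our Lemma 4.1 is an approximate form of the same observation, obtained by keeping track of the slack in the error lower bound of [16].

**Techniques.** Correlated coordinates are a standard hard instance for two-party estimation; see Hadar et al. [7]. Acharya, Canonne and Tyagi [1] bound the power of constrained tests by norms of an information matrix of the channel, and we use a matrix of this kind. The new step is to bound its off-diagonal part by the membership slack.

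## 2 Preliminaries

**Notation.** We write $S+u$ for $S\cup\{u\}$, $X_{-u}$ for a vector $X$ without coordinate $u$, and $\mathrm{TV}$ for total variation distance. We identify a distribution with its mass function, so the product $LP$ of a function and a distribution is taken pointwise. For continuous outputs, read densities and integrals.

**Differentially private set representations.** A representation has public randomness $R$, which contains its hash functions, and two algorithms.

- $\mathsf{Encode}$ takes $R$ and a set $S$ with $|S|\le k$, uses private coins, and outputs an encoding $Z$.
- $\mathsf{Decode}$ takes $(R,Z)$ and $u\in U$, and outputs a bit. Any coins it needs are placed in $R$.

Let $P_S$ be the law of $(R,Z)$ on input $S$.

**Definition 2.1** ([5, 16]). A representation is $(\epsilon,\delta)$-DP if $P_S(O)\le e^\epsilon P_{S'}(O)+\delta$ for all events $O$ and all inputs $S,S'$ whose symmetric difference is one element. It is $\epsilon$-DP if this holds with $\delta=0$.

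**Definition 2.2.** A representation has slack $\gamma$ if, for all $S$ and $u$,
$$\Pr[\mathsf{Decode}(R,Z,u)\ne\mathbf 1_{u\in S}]\le\alpha(1+\gamma\tau).$$

The definition of error $\alpha'$ in [16] asks for more: any $j$ distinct queries must all be wrong with probability at most $(\alpha')^j$. We call this the *product guarantee*. Our lower bounds do not need it.

**Comparison.** Let $Z$ and $Z'$ encode $A$ and $B$, with the same $R$ and independent private coins.

**Definition 2.3.** The comparison error is the infimum, over functions $F$, of
$$\max_{|A|,|B|\le k}\mathbf E\big(F(R,Z,Z')-|A\cap B|\big)^2 .$$

Our lower bounds also hold when the users run different representations with the same parameters. In particular, they cover independently chosen hash functions.

## 3 Comparable private sets

Randomized response gives the first two terms of $V$. The estimate $0$ has error at most $k^2$. For the second term, replace each published bit $z_u$ by $y_u=(z_u-\alpha)/\tau$, which has mean $\mathbf 1_{u\in A}$ and variance $v$. Define $y'$ from $B$ in the same way. Then $\langle y,y'\rangle$ is an unbiased estimate of $|A\cap B|$, and
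$$\mathrm{Var}\langle y,y'\rangle=nv^2+(|A|+|B|)v. \tag{1}$$
The third term needs one construction for small $\epsilon$ and another for large $\epsilon$. We assume $\gamma>0$ and give the proofs in Appendix A.

### 3.1 Construction from sampling

We reserve a small random part of the universe for comparison and give up on membership there. Let $\Pi$ be any representation with slack $0$. Put $q=2\gamma\alpha$. If $qk<1+v$, we use $\Pi$ unchanged and estimate $0$. Otherwise, put $m=\lceil qk/(1+v)\rceil$ and proceed as follows.

**Algorithm 1.**

- *Public randomness.* Draw the randomness of $\Pi$, a set $W$ containing each element independently with probability $q$, and random functions $g:U\to[m]$ and $\chi:U\to\{\pm1\}$.
- *Encode.* Output the $\Pi$-encoding of $S\setminus W$ and the counters
$$y_i=\nu_i+\sum_{u\in S\cap W,\ g(u)=i}\chi(u),\qquad i\in[m].$$
The $\nu_i$ are independent private integers with $\Pr[\nu_i=x]\propto e^{-\epsilon|x|}$.
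- *Decode.* If $u\in W$, return an independent fair bit. Otherwise, use $\Pi$.
- *Compare.* Return $\langle y,y'\rangle/q$.

**Theorem 3.1.** *If $\Pi$ is $(\epsilon,\delta)$-DP, then so is this representation. It has slack $\gamma$ and comparison error at most $7(1+v)k/(\alpha\gamma)$. The counters take $O(\gamma k)$ bits in expectation. If $\Pi$ has the product guarantee, so does this representation.*

For $\epsilon\le\ln3$ we have $\alpha\ge1/4$ and $v\ge3/4$, so the error is $O(kv/\gamma)$.

### 3.2 Construction from hashing

For large $\epsilon$, the sampling variance exceeds the target. Instead, we draw a public random function $g:U\to[m]$ with $m=\lceil k/(\gamma\alpha)\rceil$ and apply randomized response to the indicator vector of $g(S)$. To decode $u$, we read bit $g(u)$. The estimator corrects for hash collisions.

**Theorem 3.2.** *For $\epsilon\ge\ln3$, this representation is $\epsilon$-DP, has slack $\gamma$, and has comparison error $O(kv/\gamma)$.*

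Theorem 1.1 follows from (1), Theorem 3.2, and Theorem 3.1 with randomized response as $\Pi$.

## 4 Lower bounds

**Answers determine likelihood ratios.** Let $L_u(R,Z)$ equal $e^\epsilon$ if $\mathsf{Decode}(R,Z,u)=1$, and $e^{-\epsilon}$ otherwise. The first lemma says that inserting $u$ reweights the encoding by approximately $L_u$, whatever the rest of the set is.

**Lemma 4.1.** *Consider an $(\epsilon,\delta)$-DP representation with slack $\gamma$, and let $|S|<k$ and $u\notin S$.*

*(a) $\|P_{S+u}-L_uP_S\|_1\le\kappa$, where $\kappa=(1+e^{-\epsilon})(\gamma\tau+2\delta)$.*

*(b) There is a function $L^*$ with values in $[e^{-\epsilon},e^\epsilon]$, depending on $S$ and $u$, such that $\|P_{S+u}-L^*P_S\|_1\le2\delta$.*

**The hard distributions.** Put $p=k/(4n)$. For $0\le t\le n$, define an experiment $H_t$ as follows.

1. Draw $R$, a uniformly random set $T\subseteq U$ of size $t$, and a vector $X\in\{0,1\}^U$ of independent $\mathrm{Bernoulli}(p)$ bits.
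2. Set $X'_u=X_u$ for $u\in T$. Draw the other bits of $X'$ independently from $\mathrm{Bernoulli}(p)$.
3. Let $A$ and $B$ be the supports of $X$ and $X'$, and let $Z$ and $Z'$ be their encodings. If a set has more than $k$ elements, encode $\emptyset$ in its place.

The sets are independent in $H_0$ and equal in $H_n$. Each step raises $\mathbf E|A\cap B|$ by $p(1-p)$. Write $\mathbf E_t$ for expectation in $H_t$, and put $C=(R,T,X_T)$. With $\zeta$ as in Theorem 1.3, define
$$\Gamma=\frac\gamma v+3\zeta,\qquad \Lambda=\frac6{v\sqrt n}+23\sqrt{\frac\Gamma k}.$$

**Lemma 4.2.** *Let $F(R,Z,Z')$ take values in $[0,D]$, and let $s^2=\max_i\mathbf E_i\mathrm{Var}(F\mid C)$. For every $t$,*
$$|\mathbf E_tF-\mathbf E_0F|\le t\,p(1-p)\,(s\Lambda+12\zeta D).$$

The idea is as follows. Over a large universe, two encodings can be compared only if the evidence about different elements is correlated, as it is for two elements in the same Bloom filter cell. Such correlation makes the evidence about one element depend on which other elements are present. Lemma 4.1 bounds this dependence by the slack, and Bessel's inequality then gains a further factor of $1/k$.

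Applied to indicator functions, Lemma 4.2 bounds total variation distance and gives Theorem 1.3. Applied to an estimator, it gives Theorem 1.2. All proofs are in Appendix B.

## 5 Interactive and curated releases

A *curated release* is a randomized function of $(A,B)$ whose output includes any public randomness. It must be $\epsilon$-DP under inserting one element into either set. It comes with a decoder for $A$ and a decoder for $B$, each of slack $\gamma$, and $|A\cap B|$ is estimated from its output. A *two-party release* is the special case in which the output is the transcript of a protocol between the two owners.

Here the output need not split into two conditionally independent parts, so Lemma 4.2 does not apply. We use instead that, by Lemma 4.1, each inserted random element reweights the output by approximately the same function. The next lemma shows that such a sequence of distributions can hardly move.

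**Lemma 5.1.** *Let $t\ge1$, let $Q_0,\dots,Q_{2t}$ be distributions, and let $\bar L$ be a positive function. If $\|Q_{i+1}-\bar LQ_i\|_1\le\rho$ for all $i<2t$, then $\mathrm{TV}(Q_0,Q_{2t})\le5\sqrt{t\rho}$.*

This gives the new lower bounds in Theorem 1.4. It also shows that one optimal encoding hides the size of its set.

**Corollary 5.2.** *Let $k$ be even, and let $S$ consist of $k$ independent uniform draws from $U$. For every $(\epsilon,\delta)$-DP representation with slack $\gamma$,*
$$\mathrm{TV}(P_\emptyset,\ \mathbf E_SP_S)\le5\sqrt{k(\gamma+2\delta)+e^\epsilon k^2/n}.$$

The encoding length in [16] is set by a public bound on the size of the set. When the right-hand side above is small, this cannot be avoided: the encoding of the empty set has nearly the same length distribution as that of a random full set. Non-private filters, in contrast, can adapt their length to the set [13]. The proofs for this section are in Appendix C.

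## 6 Conclusions

We determined the trade-off between membership accuracy and comparison accuracy for private set representations. Over a large universe, slack $\gamma$ multiplies the best comparison error by $\Theta(1/\gamma)$, until the error becomes trivial. An application that needs similarities must therefore accept some slack. An application that wants to prevent the linking of random sets gets this from optimal accuracy alone.

**Limitations.** We do not determine leading constants, and Theorem 1.4 does not track $\epsilon$. The lower bounds concern information-theoretic privacy. Theorem 1.3 concerns two encodings of random sets; an observer who knows many elements of a set can link its encodings by querying them. Our constructions use fully random hash functions. The hashing construction takes about $k/(\gamma\alpha)$ bits and does not provide the product guarantee.

## A Proof of the guarantees of the constructions

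**Proof of Theorem 3.1.** If $qk<1+v$, the estimate $0$ has error at most $k^2\le(1+v)k/q$, and we are done. Assume $qk\ge1+v$, so that $m\le2qk/(1+v)$.

*Privacy.* Fix $W$, $g$ and $\chi$. Inserting an element either changes the input of $\Pi$ by one element or shifts one counter by $1$, but not both. The two parts use independent randomness, so the representation is $(\epsilon,\delta)$-DP.

*Membership.* The error is at most $(1-q)\alpha+q/2=\alpha(1+\gamma\tau)$. If $\Pi$ has the product guarantee, all queries in a set $Q$ are wrong with probability at most
$$\mathbf E\big[\alpha^{|Q\setminus W|}\,2^{-|Q\cap W|}\big]=\big((1-q)\alpha+q/2\big)^{|Q|}.$$

*Comparison.* Write $y=x+\nu$ and $y'=x'+\nu'$. Each $\nu_i$ has mean $0$ and variance $2v$, and $\mathbf E\|x\|^2\le qk$. We have
$$\langle y,y'\rangle=|A\cap B\cap W|+\sum_{\substack{u\in A\cap W,\ w\in B\cap W\\ u\ne w,\ g(u)=g(w)}}\chi(u)\chi(w)+\langle x,\nu'\rangle+\langle\nu,x'\rangle+\langle\nu,\nu'\rangle .$$
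The first term has mean $q|A\cap B|$, and the others have mean $0$. The five terms are uncorrelated. Their variances are at most $qk$, $2q^2k^2/m$, $2vqk$, $2vqk$ and $4mv^2$. These sum to at most $qk(3+14v)$. Dividing by $q^2$ gives the stated error.

*Space.* We have $\mathbf Ey_i^2\le qk/m+2v\le1+3v$. Store $y_i$ with a prefix code of length $O(\log(2+|y_i|))$. By Jensen's inequality, the expected total length is $O(m\log(2+v))=O(qk)$. ∎

**Proof of Theorem 3.2.** Inserting an element changes at most one bit before the flips, so the representation is $\epsilon$-DP. The false negative probability is $\alpha$. The false positive probability is at most $\alpha+\tau k/m\le\alpha(1+\gamma\tau)$. Since $\epsilon\ge\ln3$, we have $m\ge4k$ and $\alpha\le v\le3\alpha$.

For a set $S$ of size $x$, the mean of $|g(S)|$ is $\varphi(x)=m(1-(1-1/m)^x)$. Its variance is at most $x^2/m$. Indeed, the Efron–Stein inequality [9] bounds the variance by the sum over $u\in S$ of the expected variance given all hash values except $g(u)$. Each summand is at most the probability that $u$ collides with another element of $S$, which is at most $x/m$. By inclusion–exclusion, $|g(A)\cap g(B)|$ has variance at most $16k^2/m$.

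Let $y$ and $y'$ be the debiased encodings, and put $\hat a=\sum_iy_i$, $\hat b=\sum_iy_i'$ and $\hat c=\langle y,y'\rangle$. Their means are
$$a=\varphi(|A|),\qquad b=\varphi(|B|),\qquad c=a+b-\varphi(|A\cup B|),$$
all of which lie in $[0,k]$. Conditioning on $g$ and using (1) gives
$$\mathrm{Var}\,\hat a,\ \mathrm{Var}\,\hat b\le mv+k^2/m,\qquad \mathrm{Var}\,\hat c\le mv^2+2kv+16k^2/m.$$

Let $\Psi(x)=\ln(1-x/m)/\ln(1-1/m)$ be the inverse of $\varphi$, and define
$$\Phi(a,b,c)=\Psi(a)+\Psi(b)-\Psi(a+b-c).$$
At the true means, $\Phi$ equals $|A\cap B|$. Our estimator clips $\hat a,\hat b,\hat c$ to $[0,k]$ and applies $\Phi$.

For $x\le2k\le m/2$ we have $0\le\Psi'(x)\le2$ and $0\le\Psi''(x)\le4/m$. So on $[0,k]^3$ we have $|\partial_a\Phi|,|\partial_b\Phi|\le4k/m$ and $|\partial_c\Phi|\le2$. Clipping only moves the three statistics closer to their means. The mean squared error is therefore
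$$O\big((k/m)^2(mv+k^2/m)+mv^2+kv+k^2/m\big)=O(mv^2+kv+k^2/m).$$
Finally, $mv^2\le6kv/\gamma$ and $k^2/m\le kv$. ∎

## B Proof of lower bounds

**Proof of Lemma 4.1.** (a) Let $O$ be the event that $u$ decodes to $1$, and put $\alpha'=\alpha(1+\gamma\tau)$. Then
$$\sum_O(e^\epsilon P_S-P_{S+u})\le e^\epsilon\alpha'-(1-\alpha')=\gamma\tau .$$
By privacy, the negative summands have total absolute value at most $\delta$. Hence $\sum_O|e^\epsilon P_S-P_{S+u}|\le\gamma\tau+2\delta$. The same argument on the complement gives $\sum_{O^c}|e^\epsilon P_{S+u}-P_S|\le\gamma\tau+2\delta$. Divide the second bound by $e^\epsilon$ and add it to the first.

(b) Let $L^*$ be $P_{S+u}/P_S$ clipped to $[e^{-\epsilon},e^\epsilon]$. The norm equals $\sum(P_{S+u}-e^\epsilon P_S)_++\sum(e^{-\epsilon}P_S-P_{S+u})_+$, which is at most $2\delta$ by privacy. ∎

We now work in the experiments $H_t$. In each of them, $(R,X,Z)$ has the same law and is independent of $T$. Since $\mathbf E4^{|A|}=(1+3p)^n\le e^{3k/4}$,
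$$\Pr[|A|\ge k]\le\mathbf E\,4^{|A|-k}\le e^{-k/2}. \tag{2}$$
Put $M=e^\epsilon-1$, so that $1/v=M^2/(M+1)$. Define
$$\xi_u=\frac{X_u-p}{p(1-p)},\qquad \psi_u=\mathbf E[\xi_u\mid R,Z,X_{-u}],$$
and let $\tilde\psi_u$ be $\psi_u$ clipped to $[-M,M]$. Note that $\mathbf E\xi_u=0$, $\mathbf E|\xi_u|=2$ and $\mathbf E\xi_u^2=1/(p(1-p))$.

The next lemma says that $\psi_u$ is nearly determined by the encoding alone.

**Lemma B.1.** *For each $u$ there is a function $\lambda_u(R,Z)$ such that*
$$e^\epsilon\,\mathbf E|\psi_u-\tilde\psi_u|\le3\zeta,\qquad \mathbf E(\tilde\psi_u-\lambda_u)^2\le3\gamma/v+6\zeta .$$

*Proof.* Put $\theta(L)=(L-1)/(1-p+pL)$. For $L\in[e^{-\epsilon},e^\epsilon]$ we have $|\theta(L)|\le M$, because the denominator is at least $\min\{1,L\}$. Take $\lambda_u=\theta(L_u)$.

Condition on $X_{-u}$, and let $S$ be its support. Suppose first that $|S|<k$. Then $(R,Z)$ has law $\bar P=(1-p)P_S+pP_{S+u}$, and Bayes' rule gives $\psi_u=(P_{S+u}-P_S)/\bar P$. For any positive function $L$, expanding both sides shows that
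$$\bar P\cdot(\psi_u-\theta(L))=\frac{P_{S+u}-LP_S}{1-p+pL}.$$
Since $p\le1/4$, it follows that
$$\mathbf E\big[\,|\psi_u-\theta(L)|\ \big|\ X_{-u}\big]\le\tfrac43\|P_{S+u}-LP_S\|_1 .$$

Take $L=L^*$. As $\tilde\psi_u$ is the point of $[-M,M]$ nearest to $\psi_u$, the conditional mean of $|\psi_u-\tilde\psi_u|$ is at most $\frac83\delta$.

Next take $L=L_u$. We have $|\tilde\psi_u-\lambda_u|\le\min\{2M,|\psi_u-\lambda_u|\}$. So the conditional mean of $(\tilde\psi_u-\lambda_u)^2$ is at most
$$\tfrac83M\kappa\le\tfrac83(\gamma/v+2e^\epsilon\delta).$$
Here we used $M(1+e^{-\epsilon})\tau=1/v$ and $M(1+e^{-\epsilon})\le e^\epsilon$.

If $|S|\ge k$, the two conditional means are at most $\mathbf E|\xi_u|=2$ and $4M^2$, respectively. By (2), this case has probability at most $e^{-k/2}$. Adding the two cases proves both bounds. ∎

**Proof of Lemma 4.2.** We bound one step, from $H_i$ to $H_{i+1}$. Work in $H_i$, put $J=U\setminus T$ and $j=n-i$, and write $\mathbf E_C$ for expectation given $C$. The indices $u,w$ range over $J$. Primes denote the corresponding quantities for the second user.

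**The change in one step.** To pass from $H_i$ to $H_{i+1}$, choose a uniform $u\in J$ and make $X_u$ and $X'_u$ equal. The density of two equal $\mathrm{Bernoulli}(p)$ bits with respect to two independent ones is $1+p(1-p)\xi_u\xi_u'$. Given $C$, the pairs $(X,Z)$ and $(X',Z')$ are independent. Hence
$$\mathbf E_{i+1}F-\mathbf E_iF=p(1-p)\,\mathbf E_i[FG], \tag{3}$$
where
$$G=\frac1j\sum_u\phi_u\phi_u',\qquad \phi_u=\mathbf E_C[\xi_u\mid Z].$$
We have $\mathbf E_CG=0$. We also have $\phi_u=\mathbf E_C[\psi_u\mid Z]$, because $X_T$ is part of $X_{-u}$.

**Clipping.** Define
$$\tilde\phi_u=\mathbf E_C[\tilde\psi_u\mid Z],\qquad \beta_u=\mathbf E_C|\psi_u-\tilde\psi_u|,\qquad \beta=\frac1j\sum_u\beta_u .$$
By Jensen's inequality,
$$|\tilde\phi_u|\le M,\qquad \mathbf E_C|\phi_u|\le2,\qquad \mathbf E_C|\tilde\phi_u|\le2,\qquad \mathbf E_C|\phi_u-\tilde\phi_u|\le\beta_u .$$
Put $\tilde G=\frac1j\sum_u\tilde\phi_u\tilde\phi_u'$ and $K(u,w)=\mathbf E_C[\tilde\phi_u\tilde\phi_w]$. Let $\|K\|$ be the root mean square of the $j^2$ entries of $K$. Conditional independence gives
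$$\mathbf E_C|G-\tilde G|\le2(\beta+\beta'),\qquad \mathbf E_C\tilde G^2=\frac1{j^2}\sum_{u,w}K(u,w)K'(u,w)\le\|K\|\,\|K'\|. \tag{4}$$

**Bounding the matrix.** On the diagonal,
$$K(u,u)\le M\min\{M,2\}\le\frac{3M^2}{M+1}=\frac3v .$$
For $u\ne w$, put
$$N(u,w)=\mathbf E_C[\phi_u\tilde\phi_w],\qquad f_w=\mathbf E_C[\tilde\phi_w\mid X_{-w}].$$
We have $|K(u,w)-N(u,w)|\le M\beta_u$. Since $K$ is symmetric, we may use whichever of $\beta_u$ and $\beta_w$ is smaller, so
$$|K(u,w)|\le|N(u,w)|+|N(w,u)|+M\sqrt{\beta_u\beta_w}.$$
Given $C$, the variable $\tilde\phi_w$ is a function of $Z$, and $\xi_u$ is a function of $X_{-w}$. Therefore
$$N(u,w)=\mathbf E_C[\xi_u\tilde\phi_w]=\mathbf E_C[\xi_uf_w].$$
The variables $\sqrt{p(1-p)}\,\xi_u$ are orthonormal given $C$, so Bessel's inequality yields
$$\sum_{u\ne w}N(u,w)^2\le\frac{\mathbf E_Cf_w^2}{p(1-p)}\qquad\text{for each }w.$$
Put $h^2=\frac1j\sum_w\mathbf E_Cf_w^2$. The triangle inequality for $\|\cdot\|$ now gives
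$$\|K\|\le\frac3{v\sqrt j}+\frac{2h}{\sqrt{jp(1-p)}}+M\beta. \tag{5}$$

**Using the slack.** Write
$$f_w=\mathbf E_C[\tilde\phi_w-\tilde\psi_w\mid X_{-w}]+r_w,\qquad r_w=\mathbf E_C[\tilde\psi_w\mid X_{-w}].$$
We have $\mathbf E_C[\psi_w\mid X_{-w}]=\mathbf E\xi_w=0$, so $\mathbf E_C|r_w|\le\beta_w$. As $|r_w|\le M$, this gives $\mathbf E_Cr_w^2\le M\beta_w$.

Among functions of $(C,Z)$, the best mean square approximation of $\tilde\psi_w$ is $\tilde\phi_w$. The function $\lambda_w$ is another such function. Hence
$$\mathbf E_Cf_w^2\le2\,\mathbf E_C(\tilde\psi_w-\lambda_w)^2+2M\beta_w .$$
Average over $C$, recalling that $T$ is independent of $(R,X,Z)$. Lemma B.1 gives
$$\mathbf E_ih^2\le6\gamma/v+18\zeta=6\Gamma,\qquad e^\epsilon\,\mathbf E_i\beta\le3\zeta. \tag{6}$$
Bounds (5) and (6) hold for the second user as well.

**Summing the steps.** Let $s_C^2=\mathrm{Var}(F\mid C)$, so $s_C\le D$. Since $\mathbf E_CG=0$, we may replace $F$ by $F-\mathbf E_CF$ in $\mathbf E_C[FG]$. By Cauchy–Schwarz, (4) and (5),
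$$\begin{aligned}|\mathbf E_C[FG]|&\le s_C\,\frac{\|K\|+\|K'\|}2+2D(\beta+\beta')\\ &\le\frac{s_C}{\sqrt j}\Big(\frac3v+\frac{h+h'}{\sqrt{p(1-p)}}\Big)+2e^\epsilon D(\beta+\beta'),\end{aligned}$$
where we used $M/2+2\le2e^\epsilon$. Averaging over $C$, with Cauchy–Schwarz and (6), gives
$$|\mathbf E_i[FG]|\le\frac s{\sqrt j}\Big(\frac3v+\frac{2\sqrt{6\Gamma}}{\sqrt{p(1-p)}}\Big)+12\zeta D .$$
Substitute this into (3) and sum over $i<t$. We have
$$\sum_{j=n-t+1}^nj^{-1/2}\le\frac tn\sum_{j=1}^nj^{-1/2}\le\frac{2t}{\sqrt n}.$$
Also, $np(1-p)\ge3k/16$ and $4\sqrt{32}<23$. The lemma follows. ∎

**Proof of Theorem 1.3.** Apply Lemma 4.2 with $t=n$ to the indicator of an event, so that $D=1$ and $s\le1/2$. Since $np(1-p)\le k/4$, the distance is at most
$$\frac{3k}{4v\sqrt n}+\frac{23}8\sqrt{\frac{k\gamma}v+3k\zeta}+3k\zeta .$$
If $k\zeta\le1$, this is at most the stated bound, because $\frac{23}8\sqrt3+3<8$. Otherwise the stated bound exceeds $1$. ∎

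**Proof of Theorem 1.2.** Let $F$ be an estimator with worst-case mean squared error $\sigma^2$. Clipping $F$ to $[0,k]$ does not increase its error, so assume $F\in[0,k]$.

**A baseline bound.** Let $a$ and $b$ be the indicator vectors of independent uniform subsets of a fixed $k$-set. Let $\Sigma$ be the covariance matrix of $a$ given $(R,Z)$. Even an estimator that is told $b$ has error at least
$$\mathbf E[b^\top\Sigma b]\ge\tfrac14\mathbf E\,\mathrm{tr}\,\Sigma,$$
because $b$ is independent of $\Sigma$ and $\mathbf E[bb^\top]\succeq I/4$.

If $\pi$ is the posterior probability of $a_u=1$, then $\Sigma_{uu}=\pi(1-\pi)\ge\frac12\min\{\pi,1-\pi\}$. The mean of $\min\{\pi,1-\pi\}$ is the error of the best guess of $a_u$. By privacy, the two conditional errors $e_0,e_1$ of any guess satisfy $e^\epsilon e_0+e_1\ge1-\delta$ and $e_0+e^\epsilon e_1\ge1-\delta$. So their average is at least $(1-\delta)\alpha\ge\alpha/2$. Using $e^\epsilon\le k$, we obtain
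$$\sigma^2\ge k\alpha/16\ge1/32. \tag{7}$$

**The main bound.** Put $V_0=\min\{k^2,nv^2,kv/\gamma\}$. We claim that, for an absolute constant $c\in(0,1]$,
$$\sigma^2+k^2/n\ge cV_0. \tag{8}$$
For $k<40$ this follows from (7). So let $k\ge40$. Then
$$k\zeta\le1/100+k^3e^{-k/2}\le1/48,$$
and hence $\Lambda^2=O(1/V_0)$.

In $H_t$, let $Y=|A\cap B|$. If one of the sets has more than $k$ elements, then $|F-Y|\le\max\{|A|,|B|\}$. For integers $x\ge k$ we have $x^2\le k^24^{x-k}$. By (2), for every $t$,
$$\mathbf E_t(F-Y)^2\le\bar\sigma^2,\qquad\text{where }\ \bar\sigma^2=\sigma^2+2k^2e^{-k/2}.$$
By (7), $\bar\sigma=O(\sigma)$. Since $\mathrm{Var}(Y\mid C)\le np^2$, the quantity $s$ in Lemma 4.2 satisfies $s\le\bar\sigma+k/(4\sqrt n)$.

Put $\ell=np(1-p)\ge3k/16$, so that $\mathbf E_nY-\mathbf E_0Y=\ell$. Lemma 4.2 with $t=n$ and $D=k$ gives
$$\ell-2\bar\sigma\le\ell\,(s\Lambda+1/4).$$
Thus either $\bar\sigma\ge\ell/4$ or $s\ge1/(4\Lambda)$. Each alternative implies (8).

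**Combining the bounds.** There are three cases.

- If $n\le2/c$, then $V\le k^2=O(1)$, and (7) suffices.
- If $nv\le2k/c$, then $v\le2/c$. Since $v=\alpha(1-\alpha)(1+4v)$, we get $v=O(\alpha)$. So $V\le kv+nv^2=O(k\alpha)$, and (7) suffices.
- Otherwise, $k^2\ge2k^2/(cn)$, and both $nv^2$ and $kv/\gamma$ are at least $kv\ge2k^2/(cn)$. Hence $k^2/n\le cV_0/2$ and $V\le2V_0$. Now (8) gives $\sigma^2\ge cV/4$. ∎

## C Proof of the bounds for interactive and curated releases

**Proof of Lemma 5.1.** Put $e_i=|Q_{i+1}-\bar LQ_i|$, and define
$$L_+=\min\{\bar L,3^{1/t}\},\qquad L_-=\min\{1/\bar L,3^{1/t}\}.$$
Pointwise, $Q_{i+1}\ge L_+Q_i-e_i$ and $Q_i\ge L_-(Q_{i+1}-e_i)$. Put $x=\bar L^t$. Iterating forward and backward from $Q_t$ gives
$$Q_{2t}\ge\min\{x,3\}\,Q_t-3\sum_{i=t}^{2t-1}e_i,\qquad Q_0\ge\min\{1/x,3\}\,Q_t-3\sum_{i=0}^{t-1}e_i. \tag{9}$$
Let $y=\min\{x,1/x\}$. Add the two inequalities and sum over all outputs to get
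$$\mathbf E_{Q_t}\big[y+\min\{1/y,3\}-2\big]\le6t\rho .$$
The integrand is $(1-y)^2/y$ when $y\ge1/3$, and $1+y$ otherwise. In both cases it is at least $(1-y)^2$. Hence $\mathbf E_{Q_t}[1-y]\le\sqrt{6t\rho}$.

Using (9) again,
$$\mathrm{TV}(Q_t,Q_{2t})+\mathrm{TV}(Q_t,Q_0)\le\mathbf E_{Q_t}\big[(1-x)_++(1-1/x)_+\big]+6t\rho\le\sqrt{6t\rho}+6t\rho .$$
This is at most $5\sqrt{t\rho}$ if $6t\rho\le1$. Otherwise the claim is trivial. ∎

Below, $S_i$ is the set of the first $i$ terms of a sequence of independent uniform draws from $U$.

**Proof of Corollary 5.2.** Take $t=k/2$, $Q_i=\mathbf EP_{S_i}$ and $\bar L=\frac1n\sum_uL_u$. Then $Q_{i+1}-\bar LQ_i$ is the average of $P_{S_i+u}-L_uP_{S_i}$ over $S_i$ and a uniform $u$. If $u\notin S_i$, this term has norm at most $\kappa\le2(\gamma+2\delta)$ by Lemma 4.1. The event $u\in S_i$ has probability at most $k/n$, and then the norm is at most $e^\epsilon$. Apply Lemma 5.1 with $\rho=\kappa+e^\epsilon k/n$. ∎

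**Proof of Theorem 1.4.** All constants in this proof may depend on $\epsilon$.

**Upper bounds.** Randomized response gives $O(\min\{k^2,n\})$ in both models. For $\gamma>0$, put $\epsilon'=\gamma\alpha\tau\le\epsilon/4$. Randomized response with parameter $\epsilon-\epsilon'$ has error at most $\alpha+\epsilon'/4$, so it has slack $\gamma$.

A curator releases both sets in this way, together with $|A\cap B|$ plus Laplace noise of scale $1/\epsilon'$. The error is $O(1/\gamma^2)$.

In the two-party model, both users first release their sets in the same way. Let $y$ be the debiased encoding of $A$, whose entries are bounded in absolute value by a constant $c_0$. The second user then announces $\sum_{u\in B}y_u$ plus Laplace noise of scale $c_0/\epsilon'$. The error is $O(k+1/\gamma^2)$. Both releases are $\epsilon$-DP by composition.

**Lower bound for a curator.** Let $P_{A,B}$ be the law of the release, and define $L_u$ and $L_u'$ from its two decoders. For $u\notin S$ and $|S|<k$, apply Lemma 4.1 to each set with the other held fixed. This gives
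$$\|P_{S+u,S+u}-L_uL_u'P_{S,S}\|_1\le(1+e^\epsilon)\kappa .$$
For $u\in S$, the same norm is at most $e^{2\epsilon}$.

Let $2\le2t\le k$. Lemma 5.1 applies to $Q_i=\mathbf EP_{S_i,S_i}$ and $\bar L=\frac1n\sum_uL_uL_u'$, with $\rho=O(\gamma+t/n)$. Choose
$$t=\lfloor c_1\min\{k,\sqrt n,1/\gamma\}\rfloor$$
for a small enough constant $c_1>0$. If $t\ge1$, then $\mathrm{TV}(Q_0,Q_{2t})\le1/4$ and $\Pr[|S_{2t}|=2t]\ge3/4$.

For any estimator $F$, we have $Q_0(F\ge t)+Q_{2t}(F<t)\ge3/4$. The intersection size is $0$ in the first experiment and $|S_{2t}|$ in the second. So the two probabilities of erring by at least $t$ sum to at least $1/2$. The comparison error is therefore at least $t^2/4$.

If $t=0$, it suffices to show that the error is $\Omega(1)$. Rounding the estimate gives a test between the neighboring inputs $(\{u\},\emptyset)$ and $(\{u\},\{u\})$. This test fails with probability at least $\alpha$ on one of them, so the error is at least $\alpha/4$.

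In both cases, the comparison error is $\Omega(\min\{k^2,n,1/\gamma^2\})$.

**Lower bound for two parties.** The curator bound applies, so it remains to show that the error is $\Omega(k)$. This is the known two-party bound [8, 12]. We include a short proof for mean squared error.

Let $a$ and $b$ be the indicator vectors of independent uniform subsets of a fixed $k$-set. They remain independent given the transcript, because its likelihood is a function of $a$ times a function of $b$. Let $\Sigma$ and $\Sigma'$ be their conditional covariance matrices.

By privacy, the probability of $a_i=1$ given the transcript and $a_1,\dots,a_{i-1}$ lies in $[\alpha,1-\alpha]$. The determinant of $\Sigma$ is the product over $i$ of the least mean squared error of an affine prediction of $a_i$ from the earlier bits. Hence $\det\Sigma\ge(\alpha(1-\alpha))^k$, and the same holds for $\Sigma'$.

The eigenvalues of $\Sigma\Sigma'$ are positive. By the AM–GM inequality,
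$$\mathrm{Var}(\langle a,b\rangle\mid\text{transcript})\ge\mathrm{tr}(\Sigma\Sigma')\ge k(\det\Sigma\,\det\Sigma')^{1/k}\ge k\alpha^2(1-\alpha)^2 .$$
So every estimator has error $\Omega(k)$. ∎
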